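# PRUNING BY CONVEX CERTIFICATES IN THE CURSE-OF-DIMENSIONALITY-FREE METHOD: WORST-CASE EXPONENTS QUADRATIC IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEneaney's max-plus method stores an approximate solution of a Hamilton–Jacobi–Bellman equation on $\mathbb R^n$ as a list of quadratic forms, and relies on pruning to keep the list short. We determine how short the standard redundancy tests can make it in the worst case. Let $\tau$ be the time-step, let $\varepsilon$ be the accumulated pruning tolerance, and let $s=(n-1)(n+2)/2$. An exact test can always reduce the output to $O(\varepsilon^{-(n-1)/2})$ forms. For each $n\ge2$ we construct an open set of two-mode problems on which, for horizons of at least $1$, the shortest attainable output has order $\varepsilon^{-s}$ under pairwise comparison (if $\tau\le\varepsilon$) and order $\varepsilon^{-s/2}$ under the semidefinite test (if $\tau^2\le\varepsilon$). No problem in the class has larger exponents. Sum-of-squares tests of fixed degree $2r$ do not remove the quadratic exponent. For $n>8r$ we give a two-mode problem with polynomially bounded data on which, from the standard initializations and for horizons of at least $2\pi$, they leave at least $(n^{C_r}(\varepsilon+\tau^2))^{-d}$ forms, where $d\sim n^2/(32r^2)$ as $n/r\to\infty$. The lower bounds hold for every order of deletion and every allocation of the tolerance.

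**Key words.** Hamilton–Jacobi–Bellman equations, max-plus algebra, curse-of-dimensionality, pruning, Riccati equations, semidefinite relaxation, sums of squares.

**AMS subject classifications.** 49L20, 49M25, 93C30, 90C22, 41A46

## 1. Introduction.

Dynamic programming turns a nonlinear control problem into a Hamilton–Jacobi–Bellman partial differential equation (HJB PDE). A grid for this equation has exponentially many points in the state dimension $n$. Max-plus basis methods [5] replace the grid by a fixed family of functions, which grows in the same way.

McEneaney [12] found a different approach for Hamiltonians that are maxima of $M$ linear/quadratic Hamiltonians. The approximate solution is the maximum of a list of quadratic forms, and each form is propagated in $O(n^3)$ operations. However, the list is $M$ times longer after each time-step, so the method is usable only if most of the forms are deleted.

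In [12, Sections 6.1 and 8], a form is deleted when a single other form dominates it. It is observed there that this misses many forms that lie below the maximum of the others, and better tests are listed as the first direction for future work. McEneaney, Deshpande and Gaubert [13] introduced a test based on the Shor semidefinite relaxation. In its dual form, it compares a matrix with convex combinations of the others. The same comparison is used in relaxed dynamic programming [11] and in switched linear/quadratic regulation [17]. In a related problem on the unitary group, the convex relaxation of the test is exact [7].

The error of the method was analyzed by McEneaney and Kluberg [14] and by Qu [15]. Under an additional hypothesis on the data, Qu showed that a pruning error of $O(\tau^2)$ per step preserves first-order accuracy in the time-step $\tau$. These results do not say how many forms survive. The closest earlier lower bound is that of Gaubert, McEneaney and Qu [6]. They showed that approximating a nondegenerate $C^2$ function to accuracy $\varepsilon$ by quadratics with a common Hessian requires on the order of $\varepsilon^{-n/2}$ of them. That bound measures the difficulty of the approximation itself. We know of no earlier bound on the further cost of using a tractable test.

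We show that this further cost can be by far the larger one. Let $\varepsilon$ be the accumulated pruning tolerance. For fixed $n$ and small enough time-step, the shortest output that a test permits has size $O(\varepsilon^{-d})$, with $d$ as follows.

| test | $d$ | $d$ for $n=6$ |
|---|---|---|
| exact | $(n-1)/2$ | $2.5$ |
| semidefinite | $(n-1)(n+2)/4$ | $10$ |
| pairwise | $(n-1)(n+2)/2$ | $20$ |

These upper bounds follow from classical covering arguments. Our first main result, Theorem 4.1, is that the last two exponents are attained on an open set of problems with $M=2$. For $n\ge4$, semidefinite pruning on these problems must keep asymptotically more matrices than there are points in a grid of mesh $\varepsilon$ on the unit cube.

The reason is that the semidefinite test treats $x^TPx$ as a linear function of $X=xx^T$, and forgets that $X$ has rank one. It must therefore preserve the value of a control problem whose state is a full covariance matrix. That value can be strongly convex in $n(n+1)/2-1$ directions.

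One might hope that a higher level of the sum-of-squares hierarchy [10] would restore the rank constraint well enough to avoid this. Our second main result, Theorem 5.1, shows that no fixed level does. On an explicit two-mode problem without disturbance, the degree-$2r$ test has exponent at least about $n^2/(32r^2)$ when $n/r$ is large. For fixed $r$, the gap appears already at inverse-polynomial tolerance and time-step. There the test must keep $\exp(\Omega(n^2\log n))$ forms, although $\exp(O(n\log n))$ would suffice.

The second example embeds the rank principle, that a product of two thin matrices has low rank, in the dynamics. The sum-of-squares degree needed to prove that principle over $\mathbb R$ was determined by Kunisky and Yu [9]; see [8] for other proof systems. We claim no novelty for its hardness, but we prove the version on the unit sphere that we need.

Our bounds concern rules that delete a form only when the test certifies the deletion. They do not bound the true error of heuristics that sample points or keep a prescribed number of forms, such as those in [6], [12]. They are also consistent with the cubic cost in $n$ for a fixed number of steps.

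Section 2 defines the problem class and the tests. Section 3 gives the upper bounds and a counting lemma. The pairwise and semidefinite tests are treated in Section 4, and sum-of-squares tests in Section 5. Section 6 lists open questions. An algebraic construction is deferred to Appendix A.

## 2. Problem class and pruning tests.

Throughout, $n\ge2$. Symmetric matrices are ordered by semidefiniteness. We write $\langle P,X\rangle=\operatorname{tr}PX$, and $|\cdot|$ and $|\cdot|_F$ for the operator and Frobenius norms. The traceless symmetric matrices form a space of dimension
$$s\doteq (n-1)(n+2)/2 .$$

The HJB PDE of [12] is $\max_{m\in\mathcal M}H^m(x,\operatorname{grad}V)=0$ with $V(0)=0$, where $\mathcal M$ is finite and
$$H^m(x,\operatorname{grad}V)=\tfrac12x^TD^mx+(A^mx)^T\operatorname{grad}V+\tfrac12\operatorname{grad}V^T\Sigma^m\operatorname{grad}V .$$
We make the assumptions of that paper, writing $c_\Sigma$ for its $c_\sigma^2/\gamma^2$. That is, $c_A>0$ and, for all $m$ and $x$,
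$$x^TA^mx\le-c_A|x|^2,\qquad 0<D^m\le c_DI,\qquad 0\le\Sigma^m\le c_\Sigma I,\qquad c_Dc_\Sigma<c_A^2. \tag{A}$$

The semigroup of $H^m$ maps $\frac12x^TPx$ to $\frac12x^TF^m_t(P)x$, where $F^m_t$ is the flow of
$$\dot P=R^m(P)\doteq(A^m)^TP+PA^m+D^m+P\Sigma^mP .$$
Set
$$\kappa\doteq\sqrt{c_A^2-c_Dc_\Sigma},\qquad \bar c\doteq c_D/(c_A+\kappa),\qquad\mathcal K\doteq\{P:0\le P\le\bar cI\}.$$

**Lemma 2.1.** *The set $\mathcal K$ is invariant under every $F^m_t$. For each $P\in\mathcal K$, $m$ and $t\ge0$, there is a matrix $\Psi$ with $|\Psi|\le e^{-\kappa t}$ such that*
$$F^m_t(P)-F^m_t(Q)\le\Psi^T(P-Q)\Psi\qquad\forall\,Q\in\mathcal K. \tag{2.1}$$

*Proof.* We drop $m$. Suppose $\dot\Delta\ge\hat A^T\Delta+\Delta\hat A$. Variation of constants gives $\Delta_t\ge\Psi_t^T\Delta_0\Psi_t$, where $\dot\Psi=\Psi\hat A$ and $\Psi_0=I$.

One has $R(P)-R(Q)=\hat A^T(P-Q)+(P-Q)\hat A$ with $\hat A=A+\Sigma(P+Q)/2$. Also $R(0)\ge0$, and $R(\bar cI)\le0$ because $c_\Sigma\bar c=c_A-\kappa$. Taking $\Delta_t=F_t(P)$ and then $\Delta_t=\bar cI-F_t(P)$ proves invariance.

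Now let $\Delta_t=F_t(Q)-F_t(P)$ and $\hat A=A+\Sigma F_t(P)$. Then $\dot\Delta=\hat A^T\Delta+\Delta\hat A+\Delta\Sigma\Delta$. This $\hat A$ does not depend on $Q$, and $x^T\hat Ax\le-\kappa|x|^2$. This gives (2.1). ∎

The invariance proof also applies to time-dependent convex combinations of the $R^m$.

We now define the tests. Let $\mathcal L$ be a finite nonempty list of symmetric matrices, and let $\delta\ge0$. A matrix $P$ *passes against $\mathcal L$ with tolerance $\delta$* under the following conditions.

- **Pairwise test:** $P\le Q+\delta I$ for some $Q\in\mathcal L$.
- **Semidefinite test:** $P\le Q+\delta I$ for some $Q$ in the convex hull of $\mathcal L$.
- **Exact test:** $x^TPx\le\max_{Q\in\mathcal L}x^TQx+\delta|x|^2$ for all $x$.

By the minimax theorem, the semidefinite test is equivalent to
$$\langle P,X\rangle\le\max_{Q\in\mathcal L}\langle Q,X\rangle+\delta\qquad\forall\,X\ge0\text{ with }\operatorname{tr}X=1. \tag{2.2}$$

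For the higher tests, a *pseudo-expectation of degree $2r$* is a linear functional $L$ on the polynomials in $x$ of degree at most $2r$ such that
$$L(1)=1,\qquad L(f^2)\ge0\ \ (\deg f\le r),\qquad L\big((|x|^2-1)f\big)=0\ \ (\deg f\le2r-2).$$

- **Degree-$2r$ test:** $P$ passes unless there are $\delta'>\delta$ and such an $L$ with
$$L\Big(f^2\prod_{Q\in\mathcal J}\big(x^T(P-Q)x-\delta'\big)\Big)\ge0\qquad\text{whenever }\mathcal J\subseteq\mathcal L,\ \ \deg f+\#\mathcal J\le r. \tag{2.3}$$

Any Positivstellensatz certificate of degree $2r$ that the inequalities $x^T(P-Q)x\ge\delta'$ have no common solution on the sphere rules out (2.3). This includes certificates that use products of the constraints. For $r=1$ the test is (2.2). Evaluation at a point of the sphere is a pseudo-expectation, so passing the degree-$2r$ test implies passing the exact test.

We use the primal form of the algorithm [6]. Fix $\tau\in(0,1]$, a number of steps $K$, and a finite nonempty initial list $\mathcal L_0\subset\mathcal K$. The unpruned lists are $\mathcal U_0=\mathcal L_0$ and $\mathcal U_k=\bigcup_mF^m_\tau(\mathcal U_{k-1})$.

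**Definition 2.2.** A *run* with a given test obtains $\mathcal L_k$ from $\bigcup_mF^m_\tau(\mathcal L_{k-1})$ by finitely many *rounds*. A round with tolerance $\delta$ replaces the current list by a sublist against which every deleted matrix passes with tolerance $\delta$. Let $\delta_k$ be the sum of the tolerances used in step $k$. The *budget* of the run is
$$\varepsilon\doteq\sum_{k=1}^Ke^{-2\kappa(K-k)\tau}\delta_k .$$

The deletions may be chosen with complete foresight and at any computational cost.

**Lemma 2.3.** *In a run with the pairwise, semidefinite or exact test, every $P\in\mathcal U_K$ passes that test against $\mathcal L_K$ with tolerance $\varepsilon$.*

*Proof.* Suppose $P$ passes against $\mathcal L$ with tolerance $\delta$. Then $F^m_\tau(P)$ passes against $F^m_\tau(\mathcal L)$ with tolerance $e^{-2\kappa\tau}\delta$. For the pairwise test this is immediate from (2.1). For the semidefinite test, average (2.1) over $Q$. For the exact test, use the hypothesis at the point $\Psi x$. Each of the three tests is also transitive, with the tolerances adding. The result follows by induction on $k$. ∎

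In particular, with any of our tests, pruning lowers the computed solution by at most $\frac\varepsilon2|x|^2$.

## 3. Upper bounds and a counting lemma.

The first lemma is a functional form of the construction of Dudley [4] and of Bronshteyn and Ivanov [2].

**Lemma 3.1.** *Let $f_j$ be finitely many differentiable convex functions on $\mathbb R^q$. Suppose $|z|\le b$ and $|\operatorname{grad}f_j(z)|\le b$ on a set $\mathcal Z$. For $\delta>0$, there is a subfamily of at most $(2+2b\sqrt{q/\delta})^q$ functions whose maximum is within $\delta$ of $\max_jf_j$ on $\mathcal Z$.*

*Proof.* For $z\in\mathcal Z$, choose a maximizing index $j(z)$ and put $g(z)=\operatorname{grad}f_{j(z)}(z)$. Divide $\mathbb R^q$ into cubes of side $2\sqrt{\delta/q}$. For each cube that contains a point of the form $z'+g(z')$, select one such $z'$ and keep $j(z')$. If $z+g(z)$ is in the same cube, then convexity and $f_{j(z)}(z')\le f_{j(z')}(z')$ give
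$$f_{j(z)}(z)-f_{j(z')}(z)\le(g(z)-g(z'))\cdot(z-z')\le\tfrac14|z+g(z)-z'-g(z')|^2\le\delta .$$
All the selected cubes meet $[-2b,2b]^q$, which gives the count. ∎

**Theorem 3.2.** *Let $d=s$, $s/2$ and $(n-1)/2$ for the pairwise, semidefinite and exact tests, respectively. One round with tolerance $\delta\in(0,1]$ can reduce any finite list in $\mathcal K$ to at most $(Cn^3/\delta)^d$ matrices, where $C$ depends only on $\bar c$. Hence, for $\varepsilon\in(0,1]$, some run with budget $\varepsilon$ has $\#\mathcal L_K\le(Cn^3/\varepsilon)^d$.*

*Proof.* For the pairwise test, sort the traceless parts of the matrices into cubes of side $\delta/\sqrt s$, and keep a matrix of largest trace from each cube.

For the semidefinite test, apply Lemma 3.1 to the affine functions $\langle P,X\rangle$ on the $s$-dimensional set in (2.2).

For the exact test, apply Lemma 3.1 to the convex functions $x^TPx$ on each of the $n$ faces $\{x_i=1,\ \max_j|x_j|\le1\}$. On these faces $|x|\ge1$, and every line through the origin meets one of them.

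In both applications one may take $b=(1+2\bar c)\sqrt n$. For the last assertion, prune only at step $K$. ∎

Call $W$ *$\lambda$-convex* if $W(y)-\frac\lambda2|y|^2$ is convex. This property is preserved by finite maxima and by adding convex functions. The following standard volume argument (cf. [6]) turns it into a count.

**Lemma 3.3.** *Let $\lambda,\eta>0$, and let $W$ be $\lambda$-convex on a ball of radius $\rho$ in $\mathbb R^q$. Suppose affine functions $\Lambda_1,\dots,\Lambda_N$ satisfy $W-\eta\le\max_j\Lambda_j\le W$ on the ball. Then $N\ge(\lambda\rho^2/(8\eta))^{q/2}$.*

*Proof.* The sets $\{W-\Lambda_j\le\eta\}$ cover the ball. If $y$ and $y'$ lie in one of them, then at their midpoint $0\le W-\Lambda_j\le\eta-\lambda|y-y'|^2/8$. So each set lies in a ball of radius $\sqrt{8\eta/\lambda}$. Compare volumes. ∎

## 4. Pairwise and semidefinite pruning.

From now on $\mathcal M=\{+,-\}$.

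**Theorem 4.1.** *For each $n\ge2$ there are $c>0$ and a nonempty open set of two-mode data, satisfying* (A) *with $(c_A,c_D,c_\Sigma)=(1,2,\frac14)$, for which the following holds. Every run with $K\tau\ge1$, from any initial list, satisfies*
$$\#\mathcal L_K\ge c\,(\varepsilon+\tau^2)^{-s/2}\qquad\text{with the semidefinite test},$$
$$\#\mathcal L_K\ge c\,(\varepsilon+\tau)^{-s}\qquad\text{with the pairwise test}.$$

By Theorem 3.2, these orders are sharp for $\tau^2\le\varepsilon\le1$ and for $\tau\le\varepsilon\le1$, respectively.

The open set will lie near the nominal data
$$A^\pm=A\doteq-\operatorname{diag}(2,4,\dots,2^n),\qquad D^\pm=I\pm B,\qquad\Sigma^\pm=0, \tag{4.1}$$
with $B$ chosen below. Put $G(t)=e^{At}Be^{At}$ and
$$\varphi_X(t)\doteq\langle G(t),X\rangle=\sum_{i,j}B_{ij}X_{ij}e^{-(2^i+2^j)t}.$$
Let $X_0=(I+\mathbf 1\mathbf 1^T)/(2n)$, where $\mathbf 1$ is the vector of ones. Then $\operatorname{tr}X_0=1$, $X_0\ge I/(2n)$, and no entry of $X_0$ is zero. Fix $0<\theta^0_1<\dots<\theta^0_s<1$.

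**Lemma 4.2.** *There is a symmetric $B$ with $|B|\le\frac12$ such that the real zeros of $\varphi\doteq\varphi_{X_0}$ are exactly the $\theta_i^0$, and all of them are simple. Moreover, $Y\mapsto(\varphi_Y(\theta^0_i))_{i\le s}$ is a bijection from the traceless symmetric matrices onto $\mathbb R^s$.*

*Proof.* The $s+1$ numbers $2^i+2^j$, $i\le j$, are distinct. By Rolle's theorem, a nontrivial combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity.

Choose a nontrivial combination $\varphi$ of our $s+1$ exponentials that vanishes at the $\theta_i^0$. By the zero count, these zeros are simple, there are no others, and every coefficient is nonzero. Also, $\varphi$ is unique up to a scalar, since otherwise one coefficient could be cancelled.

Define $B$ by $\varphi_{X_0}=\varphi$, and scale so that $|B|\le\frac12$. No entry of $B$ is zero, so $X\mapsto\varphi_X$ is injective. If $\varphi_Y$ vanishes at every $\theta_i^0$, then $Y$ is a multiple of $X_0$. If $Y$ is also traceless, it is zero. ∎

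We now introduce the control problem that the semidefinite test has to preserve. For $\mu\in[-1,1]$, let $R^\mu=\frac{1+\mu}2R^++\frac{1-\mu}2R^-$, and define $A^\mu$ and $\Sigma^\mu$ in the same way. Given $T\in[1,2]$, $Z\in\mathcal K$ and a measurable $\mu:[0,T]\to[-1,1]$, let $P_\mu$ solve
$$-\dot P_\mu=R^{\mu(t)}(P_\mu),\qquad P_\mu(T)=Z .$$
Define
$$W_{T,Z}(X)\doteq\max_\mu\langle P_\mu(0),X\rangle .$$
The maximum is attained by weak compactness, because the equation is affine in $\mu$ and its solutions stay in $\mathcal K$.

When $T=N\tau$, call $\mu$ a *word* if it equals $+1$ or $-1$ on each interval $[j\tau,(j+1)\tau)$. As $\mu$ ranges over words, $P_\mu(0)$ ranges over the matrices obtained from $Z$ by $N$ unpruned steps.

**Proposition 4.3.** *There are a neighborhood of the data* (4.1)*, a ball $\mathcal B\subset\{X\ge I/(4n)\}$ about $X_0$ in the hyperplane $\operatorname{tr}X=1$, and constants $\lambda,C,\tau_0>0$ with the following properties. Take any data in the neighborhood with $\Sigma^\pm\ge0$, any $T\in[1,2]$ and any $Z\in\mathcal K$.*

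(i) *$W_{T,Z}$ is $\lambda$-convex on $\mathcal B$.*

(ii) *Let $\tau\le\tau_0$ with $T/\tau$ an integer, and let $\mu$ be optimal for $X\in\mathcal B$. Then some word $\bar\mu$ satisfies*
$$|P_\mu(0)-P_{\bar\mu}(0)|_F\le C\tau,\qquad\langle P_\mu(0)-P_{\bar\mu}(0),X\rangle\le C\tau^2 .$$

*Proof.* Let $\zeta$ be the distance of the data from (4.1), and let $\rho$ be the radius of $\mathcal B$. For small $\zeta$, (A) holds with the constants in Theorem 4.1. All estimates below are uniform in $T$, $Z$ and $\mu$. As is usual for bang-bang problems (cf. [1]), we reduce to an optimization over switching times.

Let $\mu$ be optimal for $X$. Put $\hat A=A^\mu+\Sigma^\mu P_\mu$, and solve $\dot\Xi=\hat A\Xi+\Xi\hat A^T$ with $\Xi(0)=X$. Linearizing the Riccati equation shows that the derivative of $\langle P_\mu(0),X\rangle$ in the direction $\mu'-\mu$ is $\int_0^T(\mu'-\mu)\psi\,dt$, where
$$\psi(t)=\tfrac12\big\langle(R^+-R^-)(P_\mu(t)),\,\Xi(t)\big\rangle .$$
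Therefore $\mu=\operatorname{sign}\psi$ almost everywhere on $\{\psi\ne0\}$.

On $\mathcal K$, the map $\frac12(R^+-R^-)-B$ and its derivative are $O(\zeta)$, and $\dot P_\mu$ is bounded. Since $\hat A=A+O(\zeta)$, the difference $\Xi(t)-e^{At}X_0e^{At}$ and its time derivative are $O(\zeta+\rho)$. Thus both the supremum norm and the Lipschitz constant of $\psi-\varphi$ on $[0,T]$ are $O(\zeta+\rho)$.

For small $\zeta+\rho$, Lemma 4.2 now shows that $\psi$ has exactly $s$ zeros $\theta_i=\theta^0_i+O(\zeta+\rho)$, and changes sign at each. Hence $\mu=\mu_\theta$, the $\pm1$-valued control that starts with the sign of $\varphi(0)$ and switches at $\theta_1,\dots,\theta_s$.

Let $J(\theta,X)=\langle P_{\mu_\theta}(0),X\rangle$. The matrix $P_{\mu_\theta}(0)$ is given by a composition of $s+1$ Riccati flows, so it is jointly smooth in $\theta$, $T$, $Z$ and the data. At the nominal data, $P_\mu(0)$ equals $\int_0^T\mu G\,dt$ plus a term independent of $\mu$. At those data and at $(\theta^0,X_0)$, one therefore has
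$$J_{\theta\theta}=-2\operatorname{diag}\big(|\varphi'(\theta^0_i)|\big),\qquad(J_{\theta X}Y)_i=-2\operatorname{sign}\big(\varphi'(\theta_i^0)\big)\,\varphi_Y(\theta^0_i),$$
whatever $T$ and $Z$ are.

By Lemma 4.2 and compactness, there are a ball $\Theta$ about $\theta^0$ and constants $a,b>0$ such that, for small $\zeta$ and $\rho$,
$$-bI\le J_{\theta\theta}\le-aI,\qquad|J_{\theta X}Y|\ge a|Y|_F\quad(\operatorname{tr}Y=0)\qquad\text{on }\Theta\times\mathcal B .$$
Shrink $\zeta$ and $\rho$ until the optimal $\theta$ lies in the concentric ball of half the radius. It is then the unique critical point $\theta(X)$ of $J(\cdot,X)$ in $\Theta$, and it is smooth in $X$ by the implicit function theorem. Since $J$ is linear in $X$, differentiating $W_{T,Z}(X)=J(\theta(X),X)$ twice gives
$$W_{T,Z}''(X)[Y,Y]=(J_{\theta X}Y)^T(-J_{\theta\theta})^{-1}(J_{\theta X}Y)\ge(a^2/b)\,|Y|_F^2 .$$
This proves (i).

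For (ii), round each $\theta_i(X)$ to a multiple of $\tau$. For small $\tau_0$ the rounded point is in $\Theta$. Both estimates follow from Taylor's theorem, the second because $J_\theta(\theta(X),X)=0$. ∎

*Proof of Theorem 4.1.* Take the data in the interior of the above neighborhood that have $\Sigma^\pm>0$. By decreasing $c$, we may assume $\tau\le\tau_0$. Let $N=\lceil1/\tau\rceil\le K$ and $T=N\tau\in[1,2]$. The function
$$W\doteq\max_{Z\in\mathcal U_{K-N}}W_{T,Z}$$
is $\lambda$-convex on $\mathcal B$. Also $\langle Q,\cdot\rangle\le W$ for all $Q\in\mathcal U_K$, and $\mathcal L_K\subseteq\mathcal U_K$.

For $X\in\mathcal B$, choose a maximizing pair $(Z,\mu)$ and put $\Pi_X=P_\mu(0)$. Proposition 4.3 gives $P_X\in\mathcal U_K$ with
$$|\Pi_X-P_X|_F\le C\tau,\qquad\langle P_X,X\rangle\ge W(X)-C\tau^2. \tag{4.2}$$

For the semidefinite test, Lemma 2.3, (2.2) and (4.2) yield
$$W(X)-\varepsilon-C\tau^2\le\max_{Q\in\mathcal L_K}\langle Q,X\rangle\le W(X)\qquad\forall\,X\in\mathcal B .$$
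Lemma 3.3, with $q=s$, gives the first bound.

For the pairwise test, Lemma 2.3 gives $Q_X\in\mathcal L_K$ such that $E\doteq Q_X+\varepsilon I-P_X\ge0$. By (4.2), $\langle E,X\rangle\le\varepsilon+C\tau^2$. Since $X\ge I/(4n)$,
$$|E|_F\le\operatorname{tr}E\le4n(\varepsilon+C\tau^2).$$
Hence $|Q_X-\Pi_X|_F\le C'(\varepsilon+\tau)$ for a constant $C'$.

On the other hand, $\langle\Pi_X,\cdot\rangle$ supports $W$ at $X$, so $\lambda$-convexity gives
$$\langle\Pi_X-\Pi_{X'},X-X'\rangle\ge\lambda|X-X'|_F^2 .$$
Thus $Q_X=Q_{X'}$ forces $|X-X'|_F\le2C'(\varepsilon+\tau)/\lambda$. The $s$-dimensional ball $\mathcal B$ is covered by $\#\mathcal L_K$ sets of at most this diameter, which gives the second bound. ∎

**Remark 4.4.** Suppose one round with tolerance $\tau^2$ is made at every step, which is the order used in [15]. Then $\varepsilon=O(\tau)$. The exact test can keep every $\mathcal L_k$, $k\ge1$, of size $O(\tau^{-(n-1)})$. On the problems of Theorem 4.1, the semidefinite test must end with $\Omega(\tau^{-(n-1)(n+2)/4})$ matrices.

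**Remark 4.5.** In [12], pruning is applied to the semiconvex duals. With the kernel matrix $C$ of that paper, a form $P$ and its dual $\hat P$ are related by
$$x^TPx=\max_z\big[(x-z)^TC(x-z)+z^T\hat Pz\big].$$
The maximizer is $z=\Psi x$ with $\Psi=I-C^{-1}P$. Hence $P-Q\le\Psi^T(\hat P-\hat Q)\Psi$. A pairwise or semidefinite deletion in the dual is therefore also one in the primal, with the tolerance multiplied by at most $(1+\bar c|C^{-1}|)^2$. So Theorem 4.1 holds for the dual algorithm as well, with a different constant.

## 5. Sum-of-squares pruning.

**Theorem 5.1.** *For each $r\ge1$ there is $C_r<\infty$ with the following property. Let $n>8r$ and $p=2\lfloor(n-1)/(8r)\rfloor$. There is a two-mode problem on $\mathbb R^n$ with*
$$A^\pm=A,\qquad A+A^T=-2I,\qquad|A|\le n^2,\qquad\tfrac12I\le D^\pm\le\tfrac32I,\qquad\Sigma^\pm=0$$
*(so that we may take $\kappa=1$) on which the following holds. Let $\mathcal L_0$ be a single matrix, or the pair of solutions of $R^\pm(P)=0$. Then every run with the degree-$2r$ test and $K\tau\ge2\pi$ satisfies*
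$$\#\mathcal L_K\ge\big(n^{C_r}(\varepsilon+\tau^2)\big)^{-(p^2-2)/2}.$$

The two initializations are those of [12, Sections 5 and 6.2]. For fixed $r$, take $\varepsilon=\tau^2=\frac12n^{-C_r-1}$. The degree-$2r$ test must then keep at least $n^{(p^2-2)/2}=\exp(\Omega(n^2\log n))$ matrices. By Theorem 3.2, $\exp(O(n\log n))$ suffice with the exact test and the same budget.

Arrange $4pr\le n-1$ of the coordinates of $x$ into vectors $u_1,\dots,u_p,v_1,\dots,v_p\in\mathbb R^{2r}$. Call one further coordinate $x_0$. Put
$$b_{ij}(x)\doteq u_i\cdot v_j .$$
At every actual point, the $p\times p$ matrix $(b_{ij})$ has rank at most $2r$. The next result, proved in Appendix A, says that pseudo-expectations can give it any sufficiently small value (compare [9]).

**Proposition 5.2.** *There is $a_r>0$, depending only on $r$, with the following property. For every real $p\times p$ matrix $Y$ with $\max|Y_{ij}|\le p^{-a_r}$, some pseudo-expectation $L$ of degree $2r$ satisfies*
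$$L\big((b_{ij}-Y_{ij})f\big)=0\qquad\text{for all }i,j\text{ and all }f\text{ with }\deg f\le2r-2. \tag{5.1}$$

We choose dynamics that rotate the $p^2$ forms $b_{ij}$ in pairs, at distinct frequencies. For $1\le i,j\le p/2$, let
$$\hat u_i=u_{2i-1}+\mathrm iu_{2i},\qquad\hat v_j=v_{2j-1}+\mathrm iv_{2j},\qquad\alpha_i=i-\tfrac12,\qquad\beta_j=(2j-1)\tfrac p2+\tfrac12 .$$
Let $A$ act on $\hat u_i$ as multiplication by $-1+\mathrm i\alpha_i$, on $\hat v_j$ as multiplication by $-1+\mathrm i\beta_j$, and on the other coordinates as multiplication by $-1$. Then $A+A^T=-2I$ and $|A|\le n^2$.

The numbers $\beta_j\pm\alpha_i$ run once through $1,\dots,\omega$, where $\omega\doteq p^2/2$. Using the bilinear dot product, define
$$z_\ell(x)=\hat u_i\cdot\hat v_j\quad\text{if }\ell=\beta_j+\alpha_i,\qquad\quad z_\ell(x)=\overline{\hat u_i}\cdot\hat v_j\quad\text{if }\ell=\beta_j-\alpha_i .$$
For $i=j=1$, these two forms are $b_{11}\mp b_{22}+\mathrm i(b_{12}\pm b_{21})$, and the other blocks are alike. So $z\in\mathbb C^\omega$ is obtained from $(b_{ij})$ by an invertible real-linear change of coordinates, under which $\max|b_{ij}|\le\max|z_\ell|$. Moreover,
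$$z(e^{At}x)=z(x)^t,\qquad\text{where }z^t\doteq\big(e^{(-2+\mathrm i\ell)t}z_\ell\big)_{\ell\le\omega}.$$

Set $D^\pm=I\pm B$, where
$$x^TBx=\frac1p\sum_\ell\operatorname{Re}z_\ell(x)=\frac2p\Big(\sum_iu_{2i-1}\Big)\cdot\Big(\sum_jv_{2j-1}\Big).$$
The Cauchy–Schwarz inequality gives $|B|\le\frac12$.

Let $\mathcal V$ be the span of the matrices of the linearly independent forms $b_{ij}$. For $P\in\mathcal V$, let $P[\,\cdot\,]$ be the unique real-linear function on $\mathbb C^\omega$ with $x^TPx=P[z(x)]$. The space $\mathcal V$ is invariant under $P\mapsto e^{A^Tt}Pe^{At}$, and
$$F^\pm_\tau(P)=e^{A^T\tau}Pe^{A\tau}+\int_0^\tau e^{A^Tt}(I\pm B)e^{At}\,dt. \tag{5.2}$$

The two algebraic Riccati solutions differ by $2\int_0^\infty e^{A^Tt}Be^{At}dt$, which lies in $\mathcal V$. Let $P^0_k$ be obtained from a fixed element of $\mathcal L_0$ by $k$ applications of (5.2) with $B$ omitted. For either initialization, $\mathcal U_k\subset P^0_k+\mathcal V$. For $P\in\mathcal U_k$, write $\Lambda^k_P(z)=(P-P^0_k)[z]$. Then
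$$\Lambda^{k+1}_{F^\pm_\tau(P)}(z)=\Lambda^k_P(z^\tau)\pm\int_0^\tau B[z^t]\,dt. \tag{5.3}$$

Lemma 2.3 does not cover the degree-$2r$ test, since composing certificates can raise their degree. The following lemma takes its place.

**Lemma 5.3.** *In the setting of Theorem 5.1, if $\max|z_\ell|\le p^{-a_r}$, then*
$$\max_{P\in\mathcal U_K}\Lambda^K_P(z)\le\max_{P\in\mathcal L_K}\Lambda^K_P(z)+\varepsilon .$$

*Proof.* Let $Y$ correspond to $z$ under the above change of coordinates, and take $L$ from Proposition 5.2. Suppose that a round with tolerance $\delta$ deletes $P$ and keeps $\mathcal L$. Put $\delta'=\min_{Q\in\mathcal L}(P-Q)[z]$. Repeated use of (5.1) shows that the left side of (2.3) equals
$$L(f^2)\prod_{Q\in\mathcal J}\big((P-Q)[z]-\delta'\big)\ge0 .$$
Since $P$ passed the test, $\delta'\le\delta$. So the round lowers the maximum of the $\Lambda^k_P(z)$ by at most $\delta$.

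Let $\eta_k$ be the largest value of $\max_{\mathcal U_k}\Lambda^k_P-\max_{\mathcal L_k}\Lambda^k_P$ on the polydisc $\max|z_\ell|\le p^{-a_r}$. This difference is positively homogeneous in $z$, and $z\mapsto e^{2\tau}z^\tau$ preserves the polydisc. By (5.3), $\eta_k\le e^{-2\tau}\eta_{k-1}+\delta_k$. Since $\eta_0=0$, we get $\eta_K\le\varepsilon$. ∎

It remains to find strong convexity. For $y\in\mathbb C^{\omega-1}\cong\mathbb R^{p^2-2}$, define
$$g_y(t)=\sum_{\ell<\omega}\operatorname{Re}\big(y_\ell e^{\mathrm i\ell t}\big),\qquad\chi_y(t)=\cos\omega t+g_y(t).$$

**Lemma 5.4.** *On the ball $|y|\le1/(20\omega)$, the function $\chi_y$ has exactly $2\omega$ zeros per period, $|\chi_y'|\le2\omega$, and $y\mapsto\int_0^{2\pi}|\chi_y|\,dt$ is $\frac12$-convex.*

*Proof.* For every $y$, $|g_y|\le\omega^{1/2}|y|$ and $|g_y'|\le\omega^{3/2}|y|$. On the ball this gives $|g_y|\le\omega^{-1/2}/20$ and $|g_y'|\le\omega/20$.

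Let $t_j=(j-\frac12)\pi/\omega$, $1\le j\le2\omega$, be the zeros of $\cos\omega t$ in $[0,2\pi]$. Outside the intervals $|t-t_j|<\omega^{-3/2}/10$, one has $|\cos\omega t|>|g_y|$. On each of these intervals, $\chi_y'$ does not vanish and $\chi_y$ changes sign. So each contains exactly one zero $\theta_j$, which is simple.

The second derivative of the integral in the direction $h$ is therefore
$$2\sum_j\frac{g_h(\theta_j)^2}{|\chi_y'(\theta_j)|}\ge\frac1\omega\sum_jg_h(\theta_j)^2 .$$
The trigonometric polynomial $g_h^2$ has degree less than $2\omega$, so its average over the $t_j$ equals its mean. Thus $\sum_jg_h(t_j)^2=\omega|h|^2$. Also $|g_h(\theta_j)-g_h(t_j)|\le|h|/10$. By the triangle inequality in $\mathbb R^{2\omega}$, the second derivative is at least $(1-\sqrt2/10)^2|h|^2\ge\frac12|h|^2$. ∎

*Proof of Theorem 5.1.* Let $T=K\tau$. For $|y|\le\rho\doteq1/(20\omega)$, put $z=p^{-a_r}(y,1)$. Then $B[z^t]=p^{-a_r-1}e^{-2t}\chi_y(t)$. By (5.3),
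$$\max_{P\in\mathcal U_K}\Lambda^K_P(z)=p^{-a_r-1}\sum_{j=0}^{K-1}\Big|\int_{j\tau}^{(j+1)\tau}e^{-2t}\chi_y\,dt\Big|+\max_{P\in\mathcal L_0}\Lambda^0_P(z^T), \tag{5.4}$$
where $z^T$ means $z^t$ at $t=T$. Define
$$W(y)\doteq p^{-a_r-1}\int_0^Te^{-2t}|\chi_y|\,dt+\max_{P\in\mathcal L_0}\Lambda^0_P(z^T).$$
Since $T\ge2\pi$, $W$ is the sum of $p^{-a_r-1}e^{-4\pi}\int_0^{2\pi}|\chi_y|\,dt$ and a convex function. It is therefore $\lambda$-convex, with $\lambda=\frac12e^{-4\pi}p^{-a_r-1}$.

Clearly $W$ is at least (5.4). Only steps that contain a zero $\theta$ of $\chi_y$ contribute to the difference. On such a step, $|\chi_y|\le2\omega\tau$ and $e^{-2t}\le e^2e^{-2\theta}$. Summing over the $2\omega$ zeros in each period bounds the difference by
$$\frac{4e^2\omega^2\tau^2}{1-e^{-4\pi}}\le30\omega^2\tau^2 .$$

Together with Lemma 5.3, this gives
$$W(y)-\varepsilon-30\omega^2\tau^2\le\max_{P\in\mathcal L_K}\Lambda^K_P(z)\le W(y).$$
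Each $\Lambda^K_P(z)$ is affine in $y$. Apply Lemma 3.3 with $q=p^2-2$. The numbers $1/\lambda$, $1/\rho$ and $\omega$ are bounded by powers of $n$ that depend only on $r$, and the theorem follows. ∎

**Remark 5.5.** On this example, the pairwise rule with zero tolerance, which is the rule of [12], typically deletes nothing. Matrices in $\mathcal V$ are traceless, so two comparable members of $\mathcal U_k$ are equal. Start from a single matrix. By (5.3), two different words give the same matrix only if $e^{(-2+\mathrm i)\tau}$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. So all $2^K$ matrices are kept, except for countably many $\tau$.

In contrast, the best word at a generic $x$ is the sign pattern of $K$ nonzero quadratic forms. By Warren's bound on sign patterns [16], the exact test with zero tolerance need keep only $O(K^n)$ matrices for fixed $n$.

## 6. Future directions.

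**Dependence on the degree.** For fixed $r$, Theorems 3.2 and 5.1 show that the worst-case exponent of the degree-$2r$ test has order $n^2$. Its dependence on $r$ is open. Our lower bound exceeds the exact-test exponent only when $n$ is larger than a multiple of $r^2$. We also do not know whether Theorem 5.1 persists on an open set of data.

**Intermediate lists.** The sharp results concern the final list. Pruning at every step with tolerance proportional to $\varepsilon\tau$ keeps all the lists of size $O((\varepsilon\tau)^{-d})$, with $d$ as in Theorem 3.2. We have not determined how much of this extra factor is needed.

**Other certificates.** Comparing the forms on a $\delta$-net of the sphere certifies tolerance $O(\delta)$ and keeps $O(\delta^{-(n-1)})$ of them. This avoids the quadratic exponent, but it brings back a grid. It would be of interest to know whether any sound test that runs in polynomial time admits an exponent linear in $n$.

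## Appendix A (proof of Proposition 5.2).

We first work with polynomials in $u$ and $v$ only. Grade them by their degrees in each of the $2p$ vectors. Let $\mathcal I$ be the ideal generated by the $b_{ij}$. Let $\mathcal H$ be its orthogonal complement for the inner product in which the monomials are orthonormal. Both spaces are graded, and both are invariant under renumbering the $u_i$ or the $v_j$. Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$.

For a set $S$ of the vectors, a subscript $S$ restricts a space to the polynomials in those vectors. Then $\mathcal I_S$ is generated by the $b_{ij}$ with $u_i,v_j\in S$. Let $\mathcal Z_S$ be their real zero set. For a multi-index $\beta$, write $b^\beta=\prod b_{ij}^{\beta_{ij}}$.

The use of weights below to obtain coprime leading terms is a known device for such ideals; see [3].

**Lemma A.1.** *Let $\#S\le2r$.*

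(a) *Every polynomial in the vectors of $S$ has a unique expansion $\sum_\beta b^\beta h_\beta$, with $h_\beta\in\mathcal H_S$ and $\beta$ supported on the pairs in $S$.*

(b) *No nonzero $h\in\mathcal H_S$ vanishes on all of $\mathcal Z_S$.*

*Proof.* Number the $u$'s in $S$ consecutively from $1$, and do the same for the $v$'s. Then $i+j\le2r$ for every pair in $S$. Give the coordinate $u_{i,l}$ the weight $2il-l^2$, and give $v_{j,l}$ the weight $2jl$. The term $u_{i,l}v_{j,l}$ has weight $(i+j)^2-(l-i-j)^2$. So the unique heaviest term of $b_{ij}$ is
$$e_{ij}=u_{i,i+j}\,v_{j,i+j}.$$
Distinct $e_{ij}$ have no variable in common.

Call a monomial *standard* if no $e_{ij}$ divides it. Every monomial is uniquely of the form $e^\beta g$ with $g$ standard. The polynomial $b^\beta g$ equals $e^\beta g$ plus lighter monomials of the same multidegree. Hence the $b^\beta g$ form a basis, and those with $\beta\ne0$ span $\mathcal I_S$. In each multidegree, the dimension of $\mathcal H_S$ is thus the number of standard monomials. The expansion in (a) exists by induction on the degree, and it is unique by counting dimensions.

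For (b), $h$ is congruent modulo $\mathcal I_S$ to a nonzero combination $f$ of standard monomials. Let $f_0$ be the heaviest part of $f$, and fix a monomial of $f_0$. From each $e_{ij}$, select a variable that does not occur in this monomial. There is a real point $x^*$ at which the selected variables vanish, the other variables do not, and $f_0\ne0$. At $x^*$, the Jacobian of $(e_{ij})$ with respect to the selected variables is diagonal and invertible.

Multiply each variable of weight $k$ by $t^{-k}$. After multiplication by suitable powers of $t$, the $b_{ij}$ and $f$ become polynomials in $(t,x)$, which reduce to $e_{ij}$ and $f_0$ at $t=0$. By the implicit function theorem, for small $t>0$ the rescaled $b_{ij}$ have a common real zero near $x^*$. The rescaled $f$ does not vanish there. Undoing the scaling gives a point of $\mathcal Z_S$ at which $h=f\ne0$. ∎

We now construct $L$. Below, $c$ and $C$ are positive constants that depend only on $r$, and $|Y|_\infty=\max|Y_{ij}|\le1$.

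A graded component of total degree at most $2r$ involves at most $2r$ vectors. By Lemma A.1(a), every $f$ of degree at most $2r$ has a unique expansion $\sum b^\beta h_\beta$ with $h_\beta\in\mathcal H$. Define
$$\pi_Yf\doteq\sum_\beta Y^\beta h_\beta\in\mathcal H .$$
This linear map fixes $1$ and does not raise degrees. It annihilates $(b_{ij}-Y_{ij})f$ when $\deg f\le2r-2$. The difference $f-\pi_Yf$ is a combination of the $b_{ij}-Y_{ij}$ with coefficients of degree at most $\deg f-2$. Finally,
$$\|\pi_Yf-\pi_0f\|\le C|Y|_\infty\|f\|. \tag{A.1}$$
Indeed, it suffices to check (A.1) on monomials, and up to renumbering these belong to a finite set that depends only on $r$.

For each $S$ with $\#S\le r$, choose a probability measure $\nu_S$ whose support is $\mathcal Z_S\cap\{|u|^2+|v|^2\le\frac12\}$, with the vectors outside $S$ set to zero. Up to renumbering, let this choice depend only on the numbers of $u$'s and $v$'s in $S$. There are at most $(2p+1)^r$ such sets. Let $\nu$ be the average of the $\nu_S$. Every $b_{ij}$ vanishes on the support of $\nu$.

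Let $h\in\mathcal H$ have degree at most $r$, and let $h_S\in\mathcal H_S$ be obtained by setting the vectors outside $S$ to zero. Since $\mathcal Z_S$ is a cone, a polynomial that vanishes on the support of $\nu_S$ vanishes on $\mathcal Z_S$. Lemma A.1(b) and the equivalence of norms in finite dimension give $\int h_S^2\,d\nu_S\ge c\|h_S\|^2$.

Every monomial of $h$ occurs in some $h_S$. So $\|h_S\|\ge(2p+1)^{-r}\|h\|$ for at least one $S$, and
$$\int h^2\,d\nu\ge c\,(2p+1)^{-3r}\|h\|^2. \tag{A.2}$$

Set $L(f)=\int\pi_Yf\,d\nu$. Then $L(1)=1$, and (5.1) holds. Since $f-\pi_0f\in\mathcal I$, and monomials are bounded by $1$ on the support of $\nu$, (A.1) gives
$$\Big|L(f)-\int f\,d\nu\Big|\le C|Y|_\infty\|f\| .$$

Let $w=1-|u|^2-|v|^2$. Then $\|w\|=1+4pr$, and $w\ge\frac12$ on the support of $\nu$. Suppose that either $g=1$ and $\deg f\le r$, or $g=w$ and $\deg f\le r-1$. With $h=\pi_Yf$, the properties of $\pi_Y$ and (A.2) give
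$$L(gf^2)=L(gh^2)\ge\Big[\tfrac c2(2p+1)^{-3r}-C(1+4pr)|Y|_\infty\Big]\|h\|^2. \tag{A.3}$$
Since $p\ge2$, there is $a_r$ such that the bracket is nonnegative whenever $|Y|_\infty\le p^{-a_r}$.

Lastly, extend $L$ to polynomials in all of $x$. Set the coordinates other than $u$, $v$ and $x_0$ to zero, and define
$$L(x_0^{2k}f)=L(w^kf),\qquad L(x_0^{2k+1}f)=0$$
for $f$ a polynomial in $u$ and $v$. The extension satisfies (5.1) and the sphere constraint. Modulo $x_0^2-w$, a polynomial of degree at most $r$ has the form $f_0+x_0f_1$, with $\deg f_0\le r$ and $\deg f_1\le r-1$. The value of $L$ on its square is $L(f_0^2)+L(wf_1^2)$, which is nonnegative by (A.3). This proves Proposition 5.2. ∎

## REFERENCES

[1] A.A. Agrachev, G. Stefani and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., **41** (2002), pp. 991–1014.

[2] E.M. Bronshteyn and L.D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., **16** (1975), pp. 852–853.

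[3] A. Conca and V. Welker, *Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties*, Algebra Number Theory, **13** (2019), pp. 455–484.

[4] R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, **10** (1974), pp. 227–236.

[5] W.H. Fleming and W.M. McEneaney, *A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering*, SIAM J. Control Optim., **38** (2000), pp. 683–710.

[6] S. Gaubert, W.M. McEneaney and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE Conf. on Decision and Control and European Control Conf. (2011), pp. 1054–1061.

[7] S. Gaubert, Z. Qu and S. Sridharan, *Bundle-based pruning in the max-plus curse of dimensionality free method*, arXiv:1402.1436 (2014).

[8] M. Garlík, S. Gryaznov, H. Ren and I. Tzameret, *The weak rank principle: lower bounds and applications*, arXiv:2608.08760 (2026).

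[9] D. Kunisky and X. Yu, *The sum-of-squares complexity of linear-algebraic principles*, arXiv:2611.05250 (2026).

[10] J.B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., **11** (2001), pp. 796–817.

[11] B. Lincoln and A. Rantzer, *Relaxing dynamic programming*, IEEE Trans. Automat. Control, **51** (2006), pp. 1249–1260.

[12] W.M. McEneaney, *A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs*, SIAM J. Control Optim., **46** (2007), pp. 1239–1276.

[13] W.M. McEneaney, A. Deshpande and S. Gaubert, *Curse-of-complexity attenuation in the curse-of-dimensionality-free method for HJB PDEs*, Proc. American Control Conf. (2008), pp. 4684–4690.

[14] W.M. McEneaney and L.J. Kluberg, *Convergence rate for a curse-of-dimensionality-free method for a class of HJB PDEs*, SIAM J. Control Optim., **48** (2009/10), pp. 3052–3079.

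[15] Z. Qu, *Contraction of Riccati flows applied to the convergence analysis of a max-plus curse-of-dimensionality-free method*, SIAM J. Control Optim., **52** (2014); arXiv:1301.4777.

[16] H.E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., **133** (1968), pp. 167–178.

[17] W. Zhang, A. Abate and J. Hu, *Efficient suboptimal solutions of switched LQR problems*, Proc. American Control Conf. (2009).
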